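\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\hbT}{\hat{\mathbf{T}}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\lin}{\mathrm{lin}}
\DeclareMathOperator{\mc}{mc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{\bf Limits of Loss-Based Debiasing in Ill-Posed Regression}
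\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A function defined by a conditional moment restriction is often estimated by minimizing a loss built from estimates of a conditional expectation operator and of a regression function. Let $\eps\le\rho$ bound the errors of these two estimates. Ghassami, Robins and Rotnitzky introduced a loss whose bias is of second order in these errors. We ask how much further any loss can go. We consider all estimators that access the hypothesis class only through $k$ sequential stages, each with a bounded number of minimizations of arbitrary data-dependent criteria. Take bounded finite classes that contain the solution, with a measure of ill-posedness $\tau$ between a large constant and $1/(8\eps)$. We prove that the smallest worst-case error due to nuisance estimation is of order $\min\{1,\tau\rho\}(\tau\eps)^k$. Thus no single loss improves on second order, and each further stage gains exactly one order. The lower bound holds at every sample size, although unrestricted access to the class removes the nuisance error altogether. We also find the best rate for a single minimization under a source condition of order $\beta\ge1$, with known marginal laws and a sup-norm condition. Its nuisance term is $\eps\rho^{(\beta-1)/(\beta+1)}$, and it is attained by debiasing the penalty as well as the projected error. The existing debiased estimator can have the larger error $(\eps\rho)^{\beta/(\beta+2)}$ for every value of its hyper-parameter.
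\end{abstract}

\section{Introduction}
\label{sec:intro}

Several problems in causal inference reduce to estimating, from $n$ independent copies of a random vector $V$, a solution $h$ of
\begin{equation}
\label{eq:cmr}
\E[g_1(V)h(V_h)-g_0(V)\mid V_q]=0.
\end{equation}
Here $V_h$ and $V_q$ are subvectors of $V$, and $g_0,g_1$ are known. \citet{GRR} call this task \emph{ill-posed regression}. In the nonparametric instrumental variable (NPIV) model \citep{NP}, with treatment $W$, instrument $Z$, covariate $X$ and outcome $Y$, the structural function solves
\begin{equation}
\label{eq:npiv}
\E[h(X,W)-Y\mid X,Z]=0.
\end{equation}
The bridge functions of proximal causal inference \citep{Miao} solve equations of the same kind, with a treatment indicator as $g_1$.

Write \eqref{eq:cmr} as $Th=r_0$. A popular strategy is to estimate $T$ by $\hat T$ and then minimize an estimate of the projected error over a hypothesis class $\Hc$ \citep{Hartford,Li}. Its attraction is that it needs nothing from $\Hc$ except a routine for minimizing a loss. Its weakness is its sensitivity to the error of $\hat T$. To reduce that sensitivity, \citet{GRR} add an influence function correction, which uses an estimate $\hat r$ of $r_0$. If $\|T-\hat T\|\le\eps$ and $\|r_0-\hat r\|_2\le\rho$, with $\eps\le\rho$, the corrected loss has bias of order $\eps\rho$. Under a source condition of order $\beta\le3$, they bound the $L^2$ error of their estimator by a multiple of
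\begin{equation}
\label{eq:grr}
(\eps\rho)^{\frac{\beta}{\beta+2}}+\delta_n^{\frac{\beta}{\beta+2}},
\end{equation}
where $\delta_n$ measures the complexity of $\Hc$.

This raises two questions. Could a better loss, perhaps built from higher-order influence functions \citep{Robins08}, reduce the effect of the nuisance errors to third order? And is the first term of \eqref{eq:grr} the best that a loss can achieve? To answer them we study \emph{$k$-stage estimators}. In each of $k$ stages, such an estimator minimizes a bounded number of criteria over $\Hc$. The criteria may depend in any way on the data, the nuisance estimates and the earlier minimizers. The estimator has no other access to $\Hc$.

Our first main result is a lower bound for all such estimators, together with a matching upper bound. Consider bounded finite classes that contain the solution and have measure of ill-posedness at most $\tau$, where $\tau$ exceeds a constant and $\tau\eps\le1/8$. The smallest worst-case $L^2$ error due to nuisance estimation is of order
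\[
\min\{1,\tau\rho\}\,(\tau\eps)^k .
\]
The constants depend on $k$, the number of criteria per stage and the confidence level. For $k=1$ and $\tau\rho<1$ this rate is attained by the loss of \citet{GRR}, so the answer to the first question is no. The limitation comes from the number of stages alone, since the same data yield an error free of $\eps$ and $\rho$ when $k$ is unrestricted.

Our second main result answers the second question for $\beta\ge1$. For bounded finite classes, with known marginal laws of $V_h$ and $V_q$ and a sup-norm condition, the optimal nuisance terms for one minimization are
\[
\eps\rho^{\frac{\beta-1}{\beta+1}}\quad\text{for the $L^2$ error},\qquad\quad
\eps\rho^{\frac{\beta}{\beta+1}}\quad\text{for the projected error}.
\]
One quadratic loss attains both. For $\rho=\eps$, the exponent of $\eps$ in the $L^2$ error rises from $2\beta/(\beta+2)$ to $2\beta/(\beta+1)$. We also show that the first term of \eqref{eq:grr} cannot be improved for the estimator of \citet{GRR}, so the gain requires a different loss. For $k\ge2$ under the source condition we prove only a lower bound.

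The closest statistical lower bounds are the structure-agnostic bounds for scalar functionals, initiated by \citet{BKW} and developed by \citet{JS}, \citet{Gu} and \citet{HS}. \citet{MSZ} study when higher-order orthogonal moments exist, and \citet{HR} obtain minimax rates for inverse problems with a noisy operator. These minimax bounds hold for all estimators, so their arguments cannot by themselves give a rate that depends on $k$. Adversarial estimators \citep{Dikkala,Bennett} replace $\hat T$ by a class of test functions matched to $\Hc$, and \citet{TS} choose the regularization level adaptively for both approaches. Lower bounds under oracle access are classical in optimization \citep{NY}, and have been proved for regression oracles in reinforcement learning \citep{GMR,RF}. We know of no earlier result that ties the attainable order of debiasing to the number of minimizations.

Section \ref{sec:desc} describes the model and the estimators. Section \ref{sec:order} gives the lower bound and the matching rate for every $k$. Section \ref{sec:source} treats the source condition, and Section \ref{sec:conc} concludes. All proofs are in the appendices.

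\section{The Integral Equation and the Estimators}
\label{sec:desc}

Let $P_0$ be the law of $V$, with expectation $\E$, norm $\|\cdot\|_2$ and inner product $\langle\cdot,\cdot\rangle$. Let $\E_n$ be the sample mean. Define
\[
(Th)(V_q)=\E[g_1(V)h(V_h)\mid V_q],\qquad r_0(V_q)=\E[g_0(V)\mid V_q],
\]
and write $m(V;h)=g_1(V)h(V_h)-g_0(V)$ for the residual. We assume that $Th=r_0$ has a solution, and let $h_0$ be the solution of least norm. Following \citet{GRR}, we call $\|h-h_0\|_2$ the \emph{source error} of $h$ and $\|T(h-h_0)\|_2$ its \emph{projected error}.

The linear operator $\hat T$ and the function $\hat r$ come from independent data and are treated as fixed. We write $\|\cdot\|$ for the operator norm, and $a\lesssim b$ if $a\le Cb$ for a constant $C$.

\begin{assumption}[Realizability and boundedness]
\label{as:bdd}
The class $\Hc$ contains $h_0$ and has at most $M$ elements. The functions $g_0$, $g_1$ and $\hat r$, and the functions $h$ and $\hat Th$ for $h\in\Hc$, are bounded by $1$ in absolute value.
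\end{assumption}

\begin{assumption}[Nuisance errors]
\label{as:nuis}
$\|T-\hat T\|\le\eps$ and $\|r_0-\hat r\|_2\le\rho$, where $0<\eps\le\rho\le1$.
\end{assumption}

The case $\rho=1$ amounts to having no estimate of $r_0$, since $\hat r=0$ is then admissible. For a confidence parameter $\zeta\in(0,1)$ we put
\[
\delta_n=\sqrt{\log(2M/\zeta)/n}.
\]
We use two alternative regularity conditions. The first bounds the measure of ill-posedness of the class, as in \citet{BCK} and \citet{Dikkala}. The second is the one used by \citet{GRR}.

\begin{assumption}[Measure of ill-posedness]
\label{as:tau}
For some $\tau\ge1$, $\|h-h_0\|_2\le\tau\|T(h-h_0)\|_2$ for all $h\in\Hc$.
\end{assumption}

\begin{assumption}[$\beta$-source condition]
\label{as:beta}
For some $\beta>0$, $h_0=(T^*T)^{\beta/2}w_0$ with $\|w_0\|_2\le1$.
\end{assumption}

\begin{definition}[$k$-stage estimator]
\label{def:stage}
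A $k$-stage estimator of width $L$ takes as inputs the sample, $\hat T$, $\hat r$, the marginal laws of $V_h$ and $V_q$, the constants in the assumptions, and an independent random seed. At stage $t=1,\dots,k$ it chooses criteria
\[
F_{t,1},\dots,F_{t,L}:L^2(P_{0,V_h})\to(-\infty,\infty]
\]
and receives the answers $\argmin_{h\in\Hc}F_{t,l}(h)$, $l=1,\dots,L$. Ties are broken by a fixed measurable total order on functions. After stage $k$ it outputs a function $\hat h$, which need not lie in $\Hc$. The criteria and the output are measurable functions of the inputs and of the answers from earlier stages, and do not otherwise depend on $\Hc$.
\end{definition}

A criterion need not be a sample mean, nor be convex or continuous. It can be a U-statistic of any order, use cross-fitting, or involve a supremum over test functions chosen without reference to $\Hc$.

The debiased loss of \citet{GRR} is
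\begin{equation}
\label{eq:psi}
\hat\psi(h)=\E_n\big[(\hat Th-g_0)^2+2(\hat Th-\hat r)(g_1h-\hat Th)\big].
\end{equation}
Their estimator is the second of the iterates
\begin{equation}
\label{eq:IF}
\hat h^{\rm IF}_{\lambda,t}=\argmin_{h\in\Hc}\ \hat\psi(h)+\lambda\E_n\big[(h-\hat h^{\rm IF}_{\lambda,t-1})^2\big],\qquad \hat h^{\rm IF}_{\lambda,0}=0.
\end{equation}
It is a two-stage estimator of width one. If $\lambda$ is selected by cross-validation from $L$ values, it is a two-stage estimator of width $L$. Their bound \eqref{eq:grr} assumes that $\Hc$ contains the population iterates
\[
h^*_{\lambda,t}=\{I-\lambda^t(T^*T+\lambda I)^{-t}\}h_0
\]
for $t=1,2$. Our lower bounds allow for this assumption.

\section{The Order of Debiasing}
\label{sec:order}

\subsection{Lower Bound}

In the following theorem, $\sigma$ is the strength of the instrument and $s$ is the size of the solution.

\begin{theorem}
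\label{thm:lower}
Fix integers $k,L\ge1$ and $\zeta\in(0,1)$. There are constants $c\in(0,1/2]$ and $M_0$, depending only on $(k,L,\zeta)$, with the following property. Let $n\ge1$, $0<\eps\le\sigma\le c$ and $0<s\le c$. There are a finite sample space for the NPIV model \eqref{eq:npiv} and a conditional expectation operator $\hat T$ such that, with $\hat r=0$, every $k$-stage estimator $\hat h$ of width $L$ admits a law $P_0$ and a class $\Hc$ for which:
\begin{enumerate}[label=(\alph*)]
\item $V_h$ and $V_q$ are uniformly distributed, Assumption \ref{as:bdd} holds with $M=M_0$, $\|T-\hat T\|=\eps$, and $\|r_0-\hat r\|_2\le2\sigma s$;
\item every $h\in\Hc$ satisfies $\|h\|_2\le2s$ and $T^*Th=(\sigma^2+\eps^2)h$;
\item with probability at least $1-\zeta$,
\[
\|\hat h-h_0\|_2\ge\frac s2\Big(\frac{\eps}{3\sigma}\Big)^k
\qquad\text{and}\qquad
\|T(\hat h-h_0)\|_2\ge\frac{\sigma s}2\Big(\frac{\eps}{3\sigma}\Big)^k.
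\]
\end{enumerate}
Given any $\ell$ pairs $(\lambda,t)$, one can also require that $\Hc$ contain the corresponding iterates $h^*_{\lambda,t}$, with $M=(\ell+1)M_0$.
\end{theorem}

The proof places the members of $\Hc$ at the leaves of a tree of depth $k$. Leaves whose paths separate at depth $j$ are at distance of order $s(\eps/3\sigma)^{j}$. At each node, a small antisymmetric perturbation of the operator marks one child, and $h_0$ is reached by following the marks. The data can reveal a mark when candidates below two different children are compared. A criterion, however, scores one candidate at a time, and we show that it is unlikely to favor the marked child. Each stage therefore advances at most one level toward $h_0$.

\begin{corollary}
\label{cor:tau}
Let $c$ and $M_0$ be as in Theorem \ref{thm:lower}, and let $M\ge M_0$ and $1/c\le\tau\le1/\eps$. For every $n$ and every $k$-stage estimator of width $L$, there is an instance satisfying Assumptions \ref{as:bdd}--\ref{as:tau} on which, with probability at least $1-\zeta$,
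\[
\min\big\{\|\hat h-h_0\|_2,\ \tau\|T(\hat h-h_0)\|_2\big\}\ \ge\ \frac c2\min\{1,\tau\rho\}\Big(\frac{\tau\eps}3\Big)^k.
\]
\end{corollary}

\subsection{Convergence Rate}

The lower bound is attained by following the debiased loss with steps of defect correction, a classical device of numerical analysis \citep{Stetter}. For a function $g$, let
\[
\mathcal L_g(h)=\E_n\big[\{\hat T(h-g)+m(V;g)\}^2\big].
\]
Let $\hat h_1$ minimize $\hat\psi$ over $\Hc$ if $\tau\rho<1$, and $\mathcal L_0$ otherwise. For $k\ge2$, let $\hat h_k$ minimize $\mathcal L_{\hat h_{k-1}}$ over $\Hc$. Then $\hat h_k$ is a $k$-stage estimator of width one. It does not use the marginal laws.

\begin{theorem}
\label{thm:upper}
Suppose Assumptions \ref{as:bdd}--\ref{as:tau} hold and $\tau\eps\le1/8$. With probability at least $1-\zeta$, for all $k\ge1$,
\[
\|\hat h_k-h_0\|_2\le\tau\|T(\hat h_k-h_0)\|_2\lesssim\min\{1,\tau\rho\}(3\tau\eps)^k+\tau\delta_n\big\{1+\tau(3\tau\eps)^{k-1}\big\},
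\]
with an absolute constant.
\end{theorem}

\begin{remark}
For $M\ge M_0$ and $1/c\le\tau\le1/(8\eps)$, Corollary \ref{cor:tau} and Theorem \ref{thm:upper} determine the minimax source and projected errors of $k$-stage estimators, up to constants, whenever the nuisance term dominates. For fixed $\tau$, the source error is of order $\eps^{k+1}$ if $\rho=\eps$, and of order $\eps^k$ if $\rho=1$. The extra nuisance function $\hat r$ of \citet{GRR} is therefore worth exactly one stage. A fixed number of additional minimizations run in parallel does not change the order.
\end{remark}

\begin{remark}
As $k\to\infty$, the bound in Theorem \ref{thm:upper} becomes $\tau\delta_n$. The data thus contain enough information to remove the nuisance error from the hard instances. Corollary \ref{cor:tau} is a statement about general-purpose methods that reach the class through minimization. It does not apply to a method that is given, for example, a basis for the span of $\Hc$.
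\end{remark}

\begin{example}
Fix $k$, $L$, $\zeta<1/2$, $M\ge M_0$ and $\tau\ge1/c$, and let $\eps=\rho=n^{-a}$ with $a>0$. A $k$-stage estimator of width $L$ can guarantee error $O(n^{-1/2})$ with probability $1-\zeta$ if and only if
\[
a\ge\frac1{2(k+1)}.
\]
In particular, the familiar $n^{-1/4}$ requirement on the nuisance estimates is necessary for every single loss. Two stages relax it to $n^{-1/6}$, and no further.
\end{example}

\section{The Best Loss under the Source Condition}
\label{sec:source}

Throughout this section, constants may depend on $\beta$, and
\[
\mu=\rho^{1/(\beta+1)}.
\]
Theorem \ref{thm:lower} with $\sigma$ proportional to $\mu$ gives the following.

\begin{corollary}
\label{cor:beta}
Let $\beta>0$ and $M\ge M_0$. For every $n$ and every $k$-stage estimator of width $L$, there is an instance satisfying Assumptions \ref{as:bdd}, \ref{as:nuis} and \ref{as:beta} on which, with probability at least $1-\zeta$,
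\[
\|\hat h-h_0\|_2\ge c'\eps^k\rho^{\frac{\beta-k}{\beta+1}}
\qquad\text{and}\qquad
\|T(\hat h-h_0)\|_2\ge c'\eps^k\rho^{\frac{\beta+1-k}{\beta+1}}.
\]
Here $c'>0$ depends only on $(k,L,\zeta,\beta)$.
\end{corollary}

Already for $k=1$ there is a gap between this bound and \eqref{eq:grr}. A better analysis of the estimator \eqref{eq:IF} cannot close it.

\begin{proposition}
\label{prop:IF}
Let $\beta\ge1$, $0<\eps\le\rho\le1$ and $\eps\le1/2$. There is an NPIV instance satisfying Assumptions \ref{as:bdd}, \ref{as:nuis} and \ref{as:beta} such that, with probability tending to one as $n\to\infty$,
\[
\|\hat h^{\rm IF}_{\lambda,t}-h_0\|_2=4^{-\beta}(\eps\rho)^{\frac\beta{\beta+2}}\qquad\text{for all }\lambda\ge0\text{ and }t\ge1.
\]
The class may be taken to contain any finite collection of the iterates $h^*_{\lambda,t}$.
\end{proposition}

\subsection{Debiasing the Penalty}

We now construct a loss that attains the bounds of Corollary \ref{cor:beta} for $k=1$ and $\beta\ge1$. The ideal penalty is $\|h-h_0\|_2^2$, which has the curvature of the Tikhonov penalty and causes no regularization bias. We estimate it, up to an additive constant, by splitting the spectrum of $\hat T$ in two.

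On $L^2(P_{0,V_h})\oplus L^2(P_{0,V_q})$ define the self-adjoint operators
\[
\bT(h,q)=(T^*q,Th),\qquad\hbT(h,q)=(\hat T^*q,\hat Th).
\]
We identify $h$ with $(h,0)$ and $q$ with $(0,q)$. The operator $\hbT$ is known, because the marginal laws are. Let $\Pi_t$ be its spectral projection onto $[-t,t]$. Put $J=\lfloor\beta\rfloor$ and
\[
\kappa=8(\eps^2+\delta_n)^{\frac1{\beta+1}},\qquad
K=\hbT^{-1}(I-\Pi_\kappa),\qquad
\tilde u_j=\hbT^{-j-1}(I-\Pi_\mu)\hat r,\qquad
v_{j,h}=\hbT^{j-1}\Pi_\kappa h,
\]
where inverses are taken on the range of the projection that follows them. The function $\tilde u_0$ is a spectral cutoff estimate of $h_0$, and $\tilde u_1,\dots,\tilde u_J$ estimate its successive preimages under $\bT$.

Even functions of $\hbT$ preserve the two summands, and odd functions exchange them. Hence $K(h-\tilde u_0)$ is a function of $V_q$. For each $j\ge1$, one of $v_{j,h}$ and $\tilde u_j$ is a function of $V_h$ and the other is a function of $V_q$. Define
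\begin{align*}
F_+(h)&=2\E_n\big[\{K(h-\tilde u_0)\}\,m(V;h)\big]-\|(I-\Pi_\kappa)(h-\tilde u_0)\|_2^2,\\
F_-(h)&=\|\Pi_\kappa h\|_2^2-2\sum_{j=1}^J\Big\{\E_n[g_1v_{j,h}\tilde u_j]-\langle v_{j,h},\hbT\tilde u_j\rangle\Big\}.
\end{align*}
Up to additive constants, $F_+$ estimates $\|(I-\Pi_\kappa)(h-h_0)\|_2^2$ through the moment restriction, and $F_-$ estimates $\|\Pi_\kappa(h-h_0)\|_2^2$ through the source condition. The estimator is
\begin{equation}
\label{eq:DP}
\hat h^{\rm DP}=\argmin_{h\in\Hc}\ \hat\psi(h)+8\mu^2\{F_+(h)+F_-(h)\}.
\end{equation}

\begin{assumption}[Sup-norm condition]
\label{as:sup}
For some $\Lambda\ge1$, the functions $K(h-\tilde u_0)$, $v_{j,h}$ and $\tilde u_j$ are bounded by $\Lambda/\kappa$ in absolute value, for all $h\in\Hc$ and $1\le j\le J$.
\end{assumption}

This condition does not involve $T$ or $r_0$. The constant $\Lambda$ is not used by the estimator and affects only the sampling term.

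\begin{theorem}
\label{thm:DP}
Suppose Assumptions \ref{as:bdd}, \ref{as:nuis}, \ref{as:beta} and \ref{as:sup} hold, with $\beta\ge1$ and $\delta_n\le\rho^2$. With probability at least $1-\zeta$,
\[
\|\hat h^{\rm DP}-h_0\|_2+\rho^{-\frac1{\beta+1}}\|T(\hat h^{\rm DP}-h_0)\|_2\ \lesssim\ \eps\rho^{\frac{\beta-1}{\beta+1}}+\Lambda\delta_n^{\frac\beta{\beta+1}}.
\]
Moreover, the instances in Corollary \ref{cor:beta} satisfy Assumption \ref{as:sup} with $\Lambda=12$.
\end{theorem}

\begin{remark}
Fix $\beta\ge1$, $M\ge M_0$ and $\Lambda\ge12$, and suppose $\delta_n^{\beta/(\beta+1)}\le\eps\rho^{(\beta-1)/(\beta+1)}$, which implies $\delta_n\le\rho^2$. By Corollary \ref{cor:beta} and Theorem \ref{thm:DP}, $\hat h^{\rm DP}$ is then minimax rate optimal among one-stage estimators, for both errors at once. The nuisance terms in the source error compare as follows, for $1\le\beta\le3$.
\begin{center}
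\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lccc}
\hline
 & general $\rho$ & $\rho=\eps$ & $\rho=1$\\
\hline
estimator \eqref{eq:IF} & $(\eps\rho)^{\beta/(\beta+2)}$ & $\eps^{2\beta/(\beta+2)}$ & $\eps^{\beta/(\beta+2)}$\\
best single minimization & $\eps\rho^{(\beta-1)/(\beta+1)}$ & $\eps^{2\beta/(\beta+1)}$ & $\eps$\\
\hline
\end{tabular}
\end{center}
The second row remains valid for all $\beta>3$.
\end{remark}

\begin{remark}
For bounded $\Lambda$, Theorem \ref{thm:DP} improves both terms of \eqref{eq:grr}, but the hypotheses differ. We require a finite class, known marginal laws and Assumption \ref{as:sup}. \citet{GRR} require instead that the population Tikhonov iterates lie in $\Hc$.
\end{remark}

\section{Conclusion}
\label{sec:conc}

We studied estimators that reach a finite hypothesis class only through loss minimization. When the measure of ill-posedness is bounded by a sufficiently large constant, the attainable order of debiasing is set by the number of sequential stages. One stage gives at best the second order achieved by the influence function correction, and each further stage gives one more order. Under a source condition with $\beta\ge1$, known marginal laws and a sup-norm condition, we found the optimal nuisance terms for a single minimization and a loss that attains them.

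We have not determined the optimal rate under the source condition for $k\ge2$ or for $\beta<1$, and we make no optimality claim for the sampling terms. The hard classes are nonconvex, and the constants in Theorem \ref{thm:lower} deteriorate with the width. The lower bounds therefore do not settle the problem for convex classes, or for cross-validation over a grid that grows with $n$.

\newpage
\appendix

\section{Proofs}

\subsection*{Proof of Theorem \ref{thm:lower}}

Two ingredients of the proof are standard: independent perturbations on many cells \citep{Robins09,BKW}, and a random rotation that hides a chain of directions \citep{WS}. Step 3 was suggested by the use of shared randomness to reduce strong correlation to weak correlation in \citet{Hadar}.

\paragraph{Constants.}
Write $[b]=\{1,\dots,b\}$. Choose an integer $b\ge3$, and then an integer $B\ge b$ and $\gamma\in(0,1/2)$, such that
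\begin{equation}
\label{eq:const}
2kL\sqrt{\frac2{b-1}}\le\frac\zeta2,
\qquad
\Big(\frac{1+\gamma}{1-\gamma}\Big)^3\frac B{B-1}-1\le\frac1{(b-1)^2}.
\end{equation}
Let $\mathbb V$ be the tree of words of length at most $k$ over $[b]$, with root $\emptyset$. We write $|v|$ for the length of a word and $v|j$ for its prefix of length $j$. The leaves are the words of length $k$, and $*$ is the leaf $1^k=11\cdots1$. Set
\[
d=B\,\#\mathbb V,\qquad c=\frac\gamma{5d\sqrt b},\qquad M_0=b^k,\qquad N=\Big\lceil\frac{64n^2}\zeta\Big\rceil,\qquad\eta=\frac\eps{3\sigma}\le\frac13.
\]
For vectors, $|\cdot|$ is the Euclidean norm.

\paragraph{Step 1: a configuration in $\mathbb R^d$.}
Assign distinct standard basis vectors $\phi_v$ to the nodes $v\in\mathbb V$, and call the other basis vectors \emph{spare}. For a leaf $a$, a node $v$ with $|v|<k$, and $0\le j\le k$, let
\[
\theta_a=\sum_{i=0}^k\eta^i\phi_{a|i},\qquad
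\bar\phi_v=\sum_{i=1}^b\phi_{vi},\qquad
\nu_j=\sum_{i=0}^{k-j}\eta^{2i}\in[1,9/8].
\]
Thus $|\theta_a|^2=\nu_0$. Let $Q$ be the orthogonal projection onto the span of the $\theta_a$. Define the antisymmetric matrices
\begin{equation}
\label{eq:A}
\tilde A=\sum_{|v|<k}\nu_{|v|+1}\big(\bar\phi_v\phi_{v1}^\top-\phi_{v1}\bar\phi_v^\top\big),\qquad A=Q\tilde AQ.
\end{equation}
We claim that
\begin{equation}
\label{eq:Aprop}
\|\tilde A\|\le3\sqrt b,\qquad\|A\|\le3\eta,\qquad(I+A)\theta_*=\nu_0Q\phi_\emptyset.
\end{equation}
The first bound holds because the $\bar\phi_v$ are orthogonal with norm $\sqrt b$, and the $\phi_{v1}$ are orthonormal.

For the second, observe that $\theta_a^\top\bar\phi_v=\eta\,\theta_a^\top\phi_v$ for every leaf $a$. Indeed, both sides equal $\eta^{|v|+1}$ if $v$ is a prefix of $a$, and both vanish otherwise. Hence $Q\bar\phi_v=\eta Q\phi_v$, and
\[
A=\eta Q(A_1-A_1^\top)Q,\qquad A_1=\sum_{|v|<k}\nu_{|v|+1}\phi_v\phi_{v1}^\top,\qquad\|A_1\|\le9/8.
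\]

In the third claim both sides lie in the range of $Q$, so it suffices to show that $\theta_a^\top(I+\tilde A)\theta_*=\nu_0$ for every leaf $a$. For $a=*$ this follows from antisymmetry. Otherwise, let $j<k$ be the length of the longest common prefix of $a$ and $*$. Then $\theta_a^\top\theta_*=\nu_0-\eta^{2j+2}\nu_{j+1}$. Only common prefixes $v$ can contribute to $\theta_a^\top\tilde A\theta_*$. Those with $|v|<j$ contribute $\nu_{|v|+1}\eta^{2|v|+2}(1-1)=0$, and the one with $|v|=j$ contributes $\nu_{j+1}\eta^{2j+2}$. This proves \eqref{eq:Aprop}.

Let $\Sigma=(9\eta^2I-A^\top A)^{1/2}$. Since $A$ is antisymmetric,
\begin{equation}
\label{eq:iso}
A^\top A+\Sigma^2=9\eta^2I,\qquad(I+A)^\top(I+A)+\Sigma^2=(1+9\eta^2)I.
\end{equation}

\paragraph{Step 2: the random instance.}
Independently for $x\in[N]$, draw a Haar orthogonal $d\times d$ matrix $U_x$ and an independent uniform sign $\xi_x$. Define the $2d\times d$ matrices
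\[
\Gamma_x=\sigma\begin{pmatrix}U_x(I+A)U_x^\top\\ \xi_xU_x\Sigma U_x^\top\end{pmatrix},\qquad
\hat\Gamma=\sigma\begin{pmatrix}I\\0\end{pmatrix}.
\]
By \eqref{eq:iso}, $\Gamma_x^\top\Gamma_x=(\sigma^2+\eps^2)I$ and $(\Gamma_x-\hat\Gamma)^\top(\Gamma_x-\hat\Gamma)=\eps^2I$.

Under $P_0$, let $X$ be uniform on $[N]$; we call its values cells. Given $X=x$, let $(W,Z,Y)\in\{\pm1\}^d\times\{\pm1\}^{2d}\times\{\pm1\}$ have density
\begin{equation}
\label{eq:dens}
1+z^\top\Gamma_x(w+y\,sU_x\theta_*)
\end{equation}
with respect to the uniform law. The second term has mean zero and absolute value at most $4\sigma d<1$, so this is a density. Both $(X,W)$ and $(X,Z)$ are uniform.

For a function $h(x,w)$, let $h^{\rm av}(x)=2^{-d}\sum_wh(x,w)$ and $h^\lin(x)=2^{-d}\sum_ww\,h(x,w)$. Then
\[
(Th)(x,z)=h^{\rm av}(x)+z^\top\Gamma_xh^\lin(x),\qquad r_0(x,z)=s\,z^\top\Gamma_xU_x\theta_*.
\]
Define $\hat T$ by the same formula with $\hat\Gamma$ in place of $\Gamma_x$. It is the conditional expectation operator of the density $1+z^\top\hat\Gamma w$, it is not random, and $\|T-\hat T\|=\eps$. Every function that is linear in $w$ is an eigenfunction of $T^*T$ with eigenvalue $\sigma^2+\eps^2$.

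For each leaf $a$, put
\[
h_a(x,w)=s\,w^\top U_x\theta_a.
\]
Then $\|h_a\|_2=s\sqrt{\nu_0}$, and $|h_a|$ and $|\hat Th_a|$ are at most $s\sqrt{\nu_0d}\le1$. We have $Th_*=r_0$, and $h_*$ is orthogonal to the null space of $T$. Hence $h_0=h_*$. Also $\|r_0\|_2^2=(\sigma^2+\eps^2)s^2\nu_0\le4\sigma^2s^2$.

Each iterate $h^*_{\lambda,t}$ is $h_*$ times the nonrandom number $1-\{\lambda/(\lambda+\sigma^2+\eps^2)\}^t\in[0,1]$. Let $\mathcal A$ consist of $1$ and these numbers for the prescribed pairs $(\lambda,t)$, if any, and let
\[
\Hc=\{\alpha h_a:\alpha\in\mathcal A,\ a\text{ a leaf}\}.
\]
Parts (a) and (b) now hold for every realization of $(U_x,\xi_x)_{x\in[N]}$.

For any $h$, both $\|h\|_2^2$ and $\sigma^{-2}\|Th\|_2^2$ are at least $N^{-1}\sum_x|h^\lin(x)|^2$. Hence the inequalities in (c) hold on the event
\begin{equation}
\label{eq:event}
\frac1N\sum_x\big|\hat h^\lin(x)-sU_x\theta_*\big|^2\ge\frac{s^2\eta^{2k}}4.
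\end{equation}
We show that \eqref{eq:event} has probability at least $1-\zeta$ under the joint law of the instance, the sample and the seed. It then has at least this probability for some fixed instance.

\paragraph{Step 3: an equivalent experiment.}
The sampled cells $X_1,\dots,X_n$ are independent of the instance, and they are distinct except with probability $n^2/N\le\zeta/4$. From now on we condition on their values and assume that they are distinct.

Write $z=(z_1,z_2)$ with $z_1,z_2\in\{\pm1\}^d$. Consider a second experiment with the same $U_x$ and the same class, in which the observation in a sampled cell $x$ has density $\tilde p_{U_x}$, where
\begin{equation}
\label{eq:virt}
\tilde p_U(w,z,y)=1+\sigma z_1^\top\big(w+U\tilde AU^\top w+y\,s\nu_0U\phi_\emptyset\big).
\end{equation}
By \eqref{eq:Aprop}, $|\tilde p_U-1|\le5\sigma d\sqrt b\le\gamma$. We claim that the sample and $(U_xQ)_{x\in[N]}$ have the same joint law in the two experiments.

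The cells are independent and each contains at most one observation, so it suffices to consider one sampled cell. By \eqref{eq:Aprop}, the average of \eqref{eq:dens} over $\xi_x$ is
\begin{equation}
\label{eq:avg}
1+\sigma z_1^\top\big(w+UAU^\top w+y\,s\nu_0UQ\phi_\emptyset\big),\qquad U=U_x.
\end{equation}
Fix an orthonormal basis of the null space of $Q$. Let $\Xi$ be the random orthogonal matrix that fixes the range of $Q$ pointwise and multiplies these basis vectors by independent uniform signs. Then $U\Xi$ is Haar and $U\Xi Q=UQ$. Also $\E[\Xi]=Q$ and $\E[\Xi\tilde A\Xi^\top]=A$, because an antisymmetric matrix has zero diagonal in every orthonormal basis. So the average of $\tilde p_{U\Xi}$ over $\Xi$ is \eqref{eq:avg}. For every bounded measurable $f$ we have $\E[f(UQ)\tilde p_U]=\E[f(UQ)\tilde p_{U\Xi}]$ at each point $(w,z,y)$, and the claim follows.

The event \eqref{eq:event} depends only on the sample, the seed and $(U_xQ)_{x\in[N]}$. We may therefore work in the second experiment for the rest of the proof.

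\paragraph{Step 4: sibling subtrees are identically distributed and nearly independent.}
Fix $0\le j<k$ and let $v=1^j$. For $i\le b$ and words $u$ of length at most $k-j-1$, write $\phi_{i,u}=\phi_{viu}$. For $b<i\le B$, let the $\phi_{i,u}$ be distinct spare vectors; the choice of $d$ leaves enough of them. We call $(\phi_{i,u})_u$ block $i$.

A permutation $\pi$ of $[B]$ and signs $\varsigma\in\{\pm1\}^B$ define an orthogonal matrix $G$, which maps $\phi_{i,u}$ to $\varsigma_i\phi_{\pi(i),u}$ and fixes the other basis vectors. We may generate $U_x$ as $\bar U_xG_x$, where $\bar U_x$ is Haar and $G_x$ comes from an independent uniform pair $(\pi_x,\varsigma_x)$. Let $\Fc$ be the $\sigma$-field generated by $(\bar U_x)_x$, the sample and the seed. For $i\le b$, put
\[
\omega_{x,i}=(\pi_x(i),\varsigma_{x,i}),\qquad\omega_i=(\omega_{x,i})_{x\in[N]}.
\]
Write $\mc$ for maximal correlation (see Lemma \ref{lem:mc}). We claim that, given $\Fc$,
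\begin{equation}
\label{eq:sib}
\omega_1,\dots,\omega_b\text{ have the same law, and }\ \mc(\omega_i,\omega_{i'})\le\frac1{b-1}\ \text{ for }i\ne i'.
\end{equation}

Given $\Fc$, the pairs $(\pi_x,\varsigma_x)$ are independent across cells. In an unsampled cell the pair is uniform. In a sampled cell its law is proportional to $\tilde p_{\bar U_xG}$, evaluated at the observation. As a function of $(\pi,\varsigma)$, this has the form
\begin{equation}
\label{eq:form}
q_0+\sum_{i=1}^bq_1(\pi(i))+\sum_{i=2}^b\varsigma_1\varsigma_i\,q_2(\pi(1),\pi(i)),
\end{equation}
with $q_0,q_1,q_2$ determined by $\Fc$. To see this, sort the terms of $\tilde A$ in \eqref{eq:A} by their index.
\begin{itemize}
\item A term whose index does not have $v$ as a prefix involves only vectors fixed by $G$. The vector $\phi_\emptyset$ is also fixed. These contribute to $q_0$.
\item The terms with indices $viu$ are quadratic in block $i$, with coefficients that do not depend on $i$. They give $q_1(\pi(i))$.
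\item The term with index $v$ is $\nu_{j+1}\sum_{i=2}^b(\phi_{vi}\phi_{v1}^\top-\phi_{v1}\phi_{vi}^\top)$. It gives the last sum.
\end{itemize}
To obtain the law of $\omega_{x,i}$, first sum \eqref{eq:form} over all signs other than $\varsigma_i$. This removes the last sum, and what remains is symmetric in $\pi(1),\dots,\pi(b)$. So the law of $\omega_{x,i}$ does not depend on $i\le b$, and neither does that of $\omega_i$.

In every cell, the density of $(\pi_x,\varsigma_x)$ with respect to the uniform law lies between $1/\chi$ and $\chi$, where $\chi=(1+\gamma)/(1-\gamma)$. Hence each value of $\omega_{x,i}$ has probability at least $1/(2B\chi)$. Each value of $(\omega_{x,i},\omega_{x,i'})$ has probability at most $\chi/\{4B(B-1)\}$. The ratio of the joint law to the product of its marginals is thus at most $\chi^3B/(B-1)$. Lemma \ref{lem:mc} and \eqref{eq:const} complete the proof of \eqref{eq:sib}.

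\paragraph{Step 5: each stage advances at most one level.}
For $0\le j\le k$, let
\[
\Hc^{(j)}=\{\alpha h_a:\alpha\in\mathcal A,\ a|j\ne1^j\},
\]
so that $\emptyset=\Hc^{(0)}\subset\dots\subset\Hc^{(k)}\subset\Hc$. Let $R_j$ be the first stage at which the estimator receives an answer outside $\Hc^{(j)}$, with $R_j=\infty$ if there is none. Then $1=R_0\le R_1\le\dots\le R_k$. We claim that, for $0\le j<k$,
\begin{equation}
\label{eq:adv}
\Pr(R_{j+1}=R_j<\infty)\le2L\sqrt{\frac2{b-1}}.
\end{equation}

Use the notation of Step 4 and condition on $\Fc$. Let $\Hc_i$ be the set of functions $\alpha h_a$ with $\alpha\in\mathcal A$ and $a|(j+1)=vi$. Then
\[
\Hc^{(j+1)}=\Hc^{(j)}\cup\Hc_2\cup\dots\cup\Hc_b,\qquad\Hc=\Hc^{(j+1)}\cup\Hc_1.
\]
The class $\Hc^{(j)}$ is determined by $\Fc$, since its leaves involve only basis vectors fixed by $G_x$. For a leaf $viu$,
\[
U_x\theta_{viu}=\bar U_x\Big(\sum_{l=0}^j\eta^l\phi_{v|l}+\varsigma_{x,i}\sum_{l=0}^{k-j-1}\eta^{j+1+l}\phi_{\pi_x(i),\,u|l}\Big).
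\]
So $\Hc_i$ is a function of $\omega_i$, and it is the same function for every $i$.

Run the estimator with the same inputs but with $\Hc^{(j)}$ in place of $\Hc$, and call this the \emph{reference run}. It is determined by $\Fc$. Let $\prec_{t,l}$ be the total order on functions given by its criterion $F_{t,l}$ and the tie-breaking rule. Fix $l\le L$, and define a score $S_i^l$ as follows. Let $t$ be the first stage at which some member of $\Hc_i$ strictly precedes, in the order $\prec_{t,l}$, the reference answer to $F_{t,l}$. Set
\[
S_i^l=\big(t,\ \text{the least member of $\Hc_i$ under $\prec_{t,l}$}\big),
\]
and set $S_i^l=\infty$ if there is no such stage. When $j=0$ the reference class is empty. In that case take $t=1$, which needs only the first-stage criteria.

Order the scores first by $t$ and then by $\prec_{t,l}$, with $\infty$ last. Given $\Fc$, each $S_i^l$ is the same function of $\omega_i$. By \eqref{eq:sib} and Lemma \ref{lem:fav},
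\begin{equation}
\label{eq:score}
\Pr\big(S_1^l<S_i^l\text{ for all }2\le i\le b\ \big|\ \Fc\big)\le2\sqrt{\frac2{b-1}}.
\end{equation}

Now suppose $R_{j+1}=R_j=R<\infty$. Before stage $R$, all actual answers lie in $\Hc^{(j)}$. By induction on the stage they equal the reference answers, and the two runs use the same criteria up to and including stage $R$. In particular, no score has first coordinate below $R$. At stage $R$, the answer $h$ to some criterion $F_{R,l}$ lies outside $\Hc^{(j+1)}$. It belongs to $\Hc_1$ and strictly precedes every member of $\Hc^{(j+1)}$. Hence $S_1^l=(R,h)<S_i^l$ for all $2\le i\le b$. A union bound over $l$ in \eqref{eq:score} proves \eqref{eq:adv}.

By \eqref{eq:const}, with probability at least $1-\zeta/2$ none of the $k$ events in \eqref{eq:adv} occurs. In that case $R_k\ge k+1$, which means $R_k=\infty$.

\paragraph{Step 6: conclusion.}
Let $\bar h$ be the output of the estimator when run on $\Hc^{(k)}$. If $R_k=\infty$, then $\hat h=\bar h$.

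Condition on the sample, the seed, the matrices $U_x$ of the sampled cells, and all columns other than $U_x\phi_*$ in the unsampled cells. This determines $\bar h$, since $\phi_*$ appears in no $\theta_a$ with $a\ne*$. In the unsampled cells, the vectors $U_x\phi_*$ are conditionally independent, and each is uniform on two opposite unit vectors. The two possible values of $sU_x\theta_*$ are at distance $2s\eta^k$. Thus the events
\[
|\bar h^\lin(x)-sU_x\theta_*|\ge s\eta^k
\]
are conditionally independent over the unsampled cells, and each has probability at least $1/2$.

There are at least $3N/4$ unsampled cells. The number of these events that occur has mean at least $3N/8$ and variance at most $N/4$. By Chebyshev's inequality, it is at least $N/4$ except with probability $16/N\le\zeta/4$. Adding the failure probabilities from Steps 3, 5 and 6 shows that \eqref{eq:event} has probability at least $1-\zeta$.
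\hfill$\Box$

\subsection*{Proof of Corollary \ref{cor:tau}}

Apply Theorem \ref{thm:lower} with $\sigma=1/\tau$ and $s=c\min\{1,\tau\rho\}$. Then $2\sigma s\le\rho$, so part (a) gives Assumptions \ref{as:bdd} and \ref{as:nuis}. Part (b) gives $\|T(h-h_0)\|_2\ge\sigma\|h-h_0\|_2$ on $\Hc$, which is Assumption \ref{as:tau}. Part (c) is the stated bound.
\hfill$\Box$

\subsection*{Proof of Theorem \ref{thm:upper}}

Write $D=T-\hat T$, and $e=h-h_0$ for $h\in\Hc$. Since $\|De\|_2\le\tau\eps\|Te\|_2\le\|Te\|_2/8$,
\begin{equation}
\label{eq:equiv}
\|Te\|_2\le\tfrac87\|\hat Te\|_2,\qquad\|e\|_2\le\tfrac87\tau\|\hat Te\|_2,\qquad\|De\|_2\le\tfrac17\|\hat Te\|_2.
\end{equation}
We work on the event of Lemma \ref{lem:bern} for the integrands of $\hat\psi(h)-\hat\psi(h_0)$ and $\mathcal L_g(h)-\mathcal L_g(h_0)$, with $h\in\Hc$ and $g\in\Hc\cup\{0\}$. There are at most $4M^2$ of them, and they are bounded by an absolute constant.

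\paragraph{The loss $\mathcal L_g$.}
The integrand of $\mathcal L_g(h)-\mathcal L_g(h_0)$ is $\hat Te\,(\hat Te+2R)$, where $R=\hat T(h_0-g)+m(V;g)$. Its $L^2$ norm is $\lesssim\|\hat Te\|_2$. Since $\E[R\mid V_q]=D(g-h_0)$, its mean is $\|\hat Te\|_2^2+2\langle\hat Te,D(g-h_0)\rangle$. At the minimizer its sample mean is nonpositive, so
\[
\|\hat Te\|_2^2\le(2\eps\|g-h_0\|_2+C\delta_n)\|\hat Te\|_2+C\delta_n^2.
\]
Therefore
\begin{equation}
\label{eq:step}
\|\hat Te\|_2\le2\eps\|g-h_0\|_2+C'\delta_n.
\end{equation}

\paragraph{The loss $\hat\psi$.}
Put $f_h=\hat Th-\hat r$. The integrand in \eqref{eq:psi} equals
\begin{equation}
\label{eq:psialt}
2f_h\,m(V;h)-f_h^2+(\hat r-g_0)^2.
\end{equation}
Since $f_h=f_{h_0}+\hat Te$ and $\E[m(V;h)\mid V_q]=Te$,
\begin{equation}
\label{eq:psiinc}
\E[\hat\psi(h)-\hat\psi(h_0)]=\|\hat Te\|_2^2+2\langle\hat Te,De\rangle+2\langle f_{h_0},De\rangle,
\qquad\|f_{h_0}\|_2\le\eps+\rho\le2\rho.
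\end{equation}
The integrand of this difference has $L^2$ norm $\lesssim\|e\|_2+\|\hat Te\|_2\lesssim\|e\|_2$. At the minimizer, \eqref{eq:equiv} and \eqref{eq:psiinc} give
\[
\tfrac57\|\hat Te\|_2^2\lesssim(\rho\eps+\delta_n)\,\tau\|\hat Te\|_2+\delta_n^2,
\]
and hence $\|\hat Te\|_2\lesssim\tau\rho\eps+\tau\delta_n$.

\paragraph{Iteration.}
Let $x_k=\|\hat T(\hat h_k-h_0)\|_2$. The last bound, or \eqref{eq:step} with $g=0$ when $\tau\rho\ge1$, gives $x_1\lesssim\eps\min\{1,\tau\rho\}+\tau\delta_n$. By \eqref{eq:equiv} and \eqref{eq:step}, $x_{k+1}\le3\tau\eps\,x_k+C'\delta_n$. As $3\tau\eps\le3/8$, we obtain $x_k\le(3\tau\eps)^{k-1}x_1+2C'\delta_n$. The theorem follows from \eqref{eq:equiv} and Assumption \ref{as:tau}.
\hfill$\Box$

\subsection*{Proof of Corollary \ref{cor:beta}}

Apply Theorem \ref{thm:lower} with operator error $c\eps$, with $\sigma=c\mu$ and with $s=c\sigma^\beta$. This is allowed because $\eps\le\rho\le\mu\le1$. We have $2\sigma s\le\mu^{\beta+1}=\rho$. By part (b), Assumption \ref{as:beta} holds with $\|w_0\|_2\le2s/\sigma^\beta\le1$. Part (c) bounds the source error below by $\frac12c^{\beta+1}\mu^\beta(\eps/3\mu)^k$, and the projected error by $c\mu$ times this quantity.
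\hfill$\Box$

\subsection*{Proof of Proposition \ref{prop:IF}}

Let $\sigma=(\eps\rho)^{1/(\beta+2)}/4$ and $s=\sigma^\beta$. Let $(W,Z_1,Z_2)\in\{\pm1\}^3$ have density $1+w(\sigma z_1+\eps z_2)$ with respect to the uniform law, and let $Y=sW$. Then $h_0(w)=sw$, and Assumption \ref{as:beta} holds with $\|w_0\|_2=s(\sigma^2+\eps^2)^{-\beta/2}\le1$.

Let $\hat T$ be the conditional expectation operator of the density $1+\sigma wz_1$, and let $\hat r=-\rho z_2/2$. Then $\|T-\hat T\|=\eps$. Since $\sigma s\le\rho/16$ and $\eps s\le\rho/4$, we also have $\|r_0-\hat r\|_2\le\rho$. Let $\Hc$ be any finite set of functions $w\mapsto\alpha w$, with $0\le\alpha\le s$, that contains $0$ and $h_0$. All the iterates $h^*_{\lambda,t}$ are of this form.

The loss $\hat\psi(\alpha w)$ is a quadratic polynomial in $\alpha$. By \eqref{eq:psialt}, its expectation is
\[
\sigma^2\alpha^2+(\eps\rho-2\sigma^2s)\alpha+\text{constant}.
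\]
Both displayed coefficients are positive, because $\sigma^2s=4^{-\beta-2}\eps\rho$. By the law of large numbers, their sample versions are positive with probability tending to one. On this event, $0$ is the unique minimizer of $\hat\psi(h)+\lambda\E_n[h^2]$ over $\Hc$ for every $\lambda\ge0$. By induction, $\hat h^{\rm IF}_{\lambda,t}=0$ for all $t$, and its source error is $s$.
\hfill$\Box$

\subsection*{Proof of Theorem \ref{thm:DP}}

Write $D=T-\hat T$ and $\bD=\bT-\hbT$. We have $\|\bT\|\le1$, $\|\bD\|\le\eps$ and $\|\hbT\|\le2$. The hypotheses give
\begin{equation}
\label{eq:scales}
\eps\le\rho=\mu^{\beta+1}\le\mu\le1,\qquad8\eps\le\kappa\le12\mu^2.
\end{equation}
Put $\Delta=\eps\mu^{\beta-1}+\eps^2/\kappa+\kappa^\beta$.

\paragraph{Step 1: preimages of $h_0$.}
For $0\le j\le J$, let $u_j=\sgn(\bT)^j|\bT|^{\beta-j}w_0$, with the conventions $\sgn(0)=1$ and $0^0=1$. Let $u_{-1}=r_0$. Then $u_0=h_0$, $\|u_j\|_2\le1$, and $u_{j-1}=\bT u_j=\hbT u_j+\bD u_j$. Repeated substitution gives
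\begin{equation}
\label{eq:tele}
u_i=\hbT^{j-i}u_j+\sum_{l=i+1}^j\hbT^{l-i-1}\bD u_l,\qquad-1\le i\le j\le J.
\end{equation}
Let $f$ be a unit vector in the range of $\Pi_t$. Since $0\le\beta-J<1$, Jensen's inequality for the spectral measure of $\bT$ gives
\[
|\langle f,u_J\rangle|\le\big\||\bT|^{\beta-J}f\big\|_2\le\|\bT f\|_2^{\beta-J}\le(t+\eps)^{\beta-J}.
\]
Hence
\begin{equation}
\label{eq:low}
\|\Pi_tu_J\|_2\le(2t)^{\beta-J}\qquad\text{for }t\ge\eps.
\end{equation}
By \eqref{eq:scales}--\eqref{eq:low}, $\|\Pi_\mu u_j\|_2\lesssim\mu^{\beta-j}+\eps\lesssim\mu^{\beta-j}$ for $0\le j\le J$. By \eqref{eq:tele} with $i=-1$, $\|\hat r-\hbT^{j+1}u_j\|_2\lesssim\rho$. Since
\[
\tilde u_j-u_j=\hbT^{-j-1}(I-\Pi_\mu)(\hat r-\hbT^{j+1}u_j)-\Pi_\mu u_j,
\]
we obtain
\begin{equation}
\label{eq:pilot}
\|\tilde u_j-u_j\|_2\lesssim\mu^{\beta-j},\qquad0\le j\le J.
\end{equation}

\paragraph{Step 2: the expected loss.}
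Fix $h\in\Hc$ and let $e=h-h_0$. We treat the three parts of the loss in turn.

Identity \eqref{eq:psiinc} does not use Assumption \ref{as:tau}. Together with $2|\langle\hat Te,De\rangle|\le\frac12\|\hat Te\|_2^2+2\eps^2\|e\|_2^2$ and \eqref{eq:scales}, it gives
\begin{equation}
\label{eq:p1}
\frac{\E[\hat\psi(h)-\hat\psi(h_0)]}{8\mu^2}\ge\frac{\|\hat Te\|_2^2}{16\mu^2}-\frac14\|e\|_2^2-\frac12\eps\mu^{\beta-1}\|e\|_2.
\end{equation}

For $F_+$, use $\E[m(V;h)\mid V_q]=\hat Te+De$ and $\hbT K=I-\Pi_\kappa$. Expanding the square yields
\[
\E[F_+(h)-F_+(h_0)]=\|(I-\Pi_\kappa)e\|_2^2+2\langle Ke,De\rangle+2\langle K(h_0-\tilde u_0),De\rangle.
\]
The middle term is at most $2(\eps/\kappa)\|e\|_2^2\le\|e\|_2^2/4$ in absolute value. Since $h_0=\hbT u_1+\bD u_1$ and $\tilde u_0=\hbT\tilde u_1$,
\[
K(h_0-\tilde u_0)=(I-\Pi_\kappa)(u_1-\tilde u_1)+K\bD u_1.
\]
By \eqref{eq:pilot}, this has norm $\lesssim\mu^{\beta-1}+\eps/\kappa$. Therefore
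\begin{equation}
\label{eq:p2}
\E[F_+(h)-F_+(h_0)]\ge\|(I-\Pi_\kappa)e\|_2^2-\frac14\|e\|_2^2-C\Delta\|e\|_2.
\end{equation}

For $F_-$, the functions $v_{j,h}$ and $\tilde u_j$ lie in different summands, so $\E[g_1v_{j,h}\tilde u_j]=\langle v_{j,h},\bT\tilde u_j\rangle$. Hence
\[
\E[F_-(h)-F_-(h_0)]=\|\Pi_\kappa e\|_2^2+2\Big\langle e,\ \Pi_\kappa h_0-\sum_{j=1}^J\Pi_\kappa\hbT^{j-1}\bD\tilde u_j\Big\rangle.
\]
By \eqref{eq:tele}, the second argument of the inner product equals
\[
\hbT^J\Pi_\kappa u_J+\sum_{j=1}^J\Pi_\kappa\hbT^{j-1}\bD(u_j-\tilde u_j).
\]
By \eqref{eq:low}, \eqref{eq:pilot} and $\kappa\le12\mu$, its norm is $\lesssim\kappa^\beta+\eps\sum_{j}\kappa^{j-1}\mu^{\beta-j}\lesssim\Delta$. Therefore
\begin{equation}
\label{eq:p3}
\E[F_-(h)-F_-(h_0)]\ge\|\Pi_\kappa e\|_2^2-C\Delta\|e\|_2.
\end{equation}

Let $F=\hat\psi/(8\mu^2)+F_++F_-$, which is minimized by $\hat h^{\rm DP}$. Adding \eqref{eq:p1}--\eqref{eq:p3},
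\begin{equation}
\label{eq:pop}
\E[F(h)-F(h_0)]\ge\frac12\|e\|_2^2+\frac{\|\hat Te\|_2^2}{16\mu^2}-C\Delta\|e\|_2.
\end{equation}

\paragraph{Step 3: sampling error.}
Apart from a deterministic term, $F(h)-F(h_0)$ is the sample mean of the sum of three functions:
\begin{itemize}
\item the integrand of $\{\hat\psi(h)-\hat\psi(h_0)\}/(8\mu^2)$;
\item $2(Ke)\,m(V;h)+2\{K(h_0-\tilde u_0)\}\,g_1e$;
\item $-2\sum_{j=1}^Jg_1(v_{j,h}-v_{j,h_0})\tilde u_j$.
\end{itemize}
We have $\mu^{-2}\le12/\kappa$, $\|Ke\|_2\le\|e\|_2/\kappa$, $\|v_{j,h}-v_{j,h_0}\|_2\lesssim\|e\|_2$ and $\Lambda/\kappa\ge1/12$. By Assumption \ref{as:sup}, each of the three functions therefore has $L^2$ norm $\lesssim(\Lambda/\kappa)\|e\|_2$ and supremum norm $\lesssim(\Lambda/\kappa)^2$. Put $\Omega=\Lambda\delta_n/\kappa$. By Lemma \ref{lem:bern}, with probability at least $1-\zeta$, the difference $F(h)-F(h_0)$ is within $C(\Omega\|e\|_2+\Omega^2)$ of its mean for all $h\in\Hc$.

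At $h=\hat h^{\rm DP}$ this difference is nonpositive. By \eqref{eq:pop},
\[
\|e\|_2^2+\mu^{-2}\|\hat Te\|_2^2\lesssim(\Delta+\Omega)\|e\|_2+\Omega^2.
\]
Since $\|Te\|_2\le\|\hat Te\|_2+\mu\|e\|_2$, it follows that $\|e\|_2+\mu^{-1}\|Te\|_2\lesssim\Delta+\Omega$. By the choice of $\kappa$,
\[
\Omega\le\Lambda\delta_n^{\frac\beta{\beta+1}},\qquad
\frac{\eps^2}\kappa+\kappa^\beta\lesssim\eps^{\frac{2\beta}{\beta+1}}+\delta_n^{\frac\beta{\beta+1}}.
\]
Finally, $\eps^{2\beta/(\beta+1)}\le\eps\mu^{\beta-1}$, because $\eps\le\rho$ and $\beta\ge1$. This proves the error bound.

\paragraph{Step 4: the hard instances.}
In the instances of Corollary \ref{cor:beta} we have $\hat r=0$, so all $\tilde u_j$ vanish. Each $h\in\Hc$ has the form $\alpha s\,w^\top U_x\theta_a$. Let $h'=\alpha s\,z_1^\top U_x\theta_a$. Both $h$ and $h'$ are bounded by $1$, and $\hbT h=\sigma h'$ and $\hbT h'=\sigma h$. If $\sigma>\kappa$, then $v_{j,h}=0$ and $|Kh|=|h'|/\sigma\le1/\kappa$. If $\sigma\le\kappa$, then $Kh=0$ and $|v_{j,h}|\le1\le12/\kappa$. So Assumption \ref{as:sup} holds with $\Lambda=12$.
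\hfill$\Box$

\section{Auxiliary Lemmas}

\begin{lemma}[Uniform Bernstein bound]
\label{lem:bern}
For any fixed family of at most $4M^2$ bounded functions of $V$, with probability at least $1-\zeta$, every member $f$ satisfies
\[
|(\E_n-\E)f|\le C\big(\delta_n\|f\|_2+\delta_n^2\|f\|_\infty\big),
\]
where $C$ is an absolute constant.
\end{lemma}

This follows from Bernstein's inequality and a union bound, since $\log(8M^2/\zeta)\le3n\delta_n^2$.

\begin{lemma}[Maximal correlation]
\label{lem:mc}
For random variables $S,S'$ with finitely many values, let $\mc(S,S')$ be the supremum of $\E[f(S)g(S')]$ over functions $f,g$ with mean zero and variance at most one.
\begin{enumerate}[label=(\roman*)]
\item If the joint law $p$ and its marginals $p_1,p_2$ satisfy $p\le C\,p_1p_2$, then $\mc(S,S')^2\le C-1$.
\item If the pairs $(S_x,S'_x)$, $x\in[N]$, are independent, then $\mc\big((S_x)_x,(S'_x)_x\big)=\max_x\mc(S_x,S'_x)$.
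\end{enumerate}
\end{lemma}

\begin{proof}
For (i), write $\E[f(S)g(S')]=\sum(p-p_1p_2)fg$. By the Cauchy--Schwarz inequality, its square is at most $\sum p^2/(p_1p_2)-1\le C-1$. Part (ii) is the tensorization theorem of \citet{Wit}.
\end{proof}

\begin{lemma}[Probability of a strict minimum]
\label{lem:fav}
Let $S_1,\dots,S_b$ be identically distributed in a finite totally ordered set, with $\mc(S_i,S_{i'})\le1/(b-1)$ for $i\ne i'$. Then
\[
\Pr(S_1<S_i\text{ for all }i\ge2)\le2\sqrt{\frac2{b-1}}.
\]
\end{lemma}

\begin{proof}
Let $\alpha=\sqrt{2/(b-1)}$, which we may assume is less than $1$. Let $q$ be the least value with $p:=\Pr(S_1\le q)\ge\alpha$, so that $\Pr(S_1<q)<\alpha$. Let $N'$ be the number of indices $i\ge2$ with $S_i\le q$. Its mean is $(b-1)p$. Each indicator has variance at most $p$, and each covariance is at most $p/(b-1)$. So the variance of $N'$ is at most $2(b-1)p$, and Chebyshev's inequality gives $\Pr(N'=0)\le\alpha^2/p\le\alpha$. If $S_1$ is the strict minimum, then either $S_1<q$ or $N'=0$.
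\end{proof}

\end{document}
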